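\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\title{Local Complexity of Exact and Approximate\\ Linear-programming Decoding of Non-binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear-programming (LP) decoder may be tightened by adding redundant checks, by merging checks, and by introducing linear hidden variables. We bound what these measures can achieve when the LP has unlimited size and only the complexity of each node is restricted. Over a fixed field with $q\ge3$ elements, a family of codes has decoders of bounded local complexity which approximate the maximum-likelihood cost within a constant factor, for all nonnegative costs, if and only if it has bounded branch-width. Such codes already have cycle-free decoders of bounded local complexity, and their parameters satisfy $kd=O(n)$. This fails for $q=2$. The bound $kd=O(n)$ holds over a finite commutative ring exactly when $\FF_2$ is not among its residue fields. For the cut code of a planar graph over any fixed ring with $q\ge3$, exact decoding needs local complexity of the order of the tree-width, whereas single parity checks suffice for $q=2$.
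\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was introduced for binary codes in~\cite{Feldman}, and was carried over to codes over finite rings by Flanagan, Skachek, Byrne and Greferath~\cite{FSBG}. Their decoder has the maximum-likelihood (ML) certificate property, but it fails whenever a pseudocodeword is cheaper than every codeword. The Tanner graph can be modified in several ways in the hope of removing pseudocodewords. One may add redundant parity checks~\cite{Feldman},~\cite{RH}, merge several checks into one node~\cite{BG-merge}, or pass to a graph with hidden state variables~\cite{Wiberg},~\cite{Forney}. It is natural to ask for which codes these steps can lead to ML decoding while every node remains simple.

In the binary case they can succeed where no cycle-free graph does. Redundant checks alone make the LP exact for the cycle code of any graph~\cite{EJ}, and such codes can have rate $1/3$ and unbounded minimum distance. The binary codes for which redundant checks suffice were determined in~\cite{BG}, building on work of Seymour, and were shown to be asymptotically bad in~\cite{Kashyap}; see also~\cite{Kos}. These are the closest earlier results. They do not cover merged checks or larger alphabets.

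In this work, we show that the binary phenomenon has no counterpart over any other finite field, even if all three modifications are allowed without limit and exactness is weakened to approximation. Roughly, a graph has \emph{local complexity} $s$ if each variable holds at most $s$ symbols and each local code has at most $s$ checks or at most $s$ information symbols. Fix $q\ge3$, $s$ and $\gamma$. Suppose that an $[n,k,d]$ code over $\FF_q$ has such a graph, on which the LP optimum is within a factor $\gamma$ of the ML cost for all nonnegative costs. We prove that the branch-width of the code is then bounded in terms of $q$, $s$ and $\gamma$ (Theorem~\ref{thm:field}). Hence the code has a cycle-free graph of bounded local complexity, and $kd/n$ is bounded. We also determine the finite commutative rings over which the last conclusion holds (Theorem~\ref{thm:ring}). All of these results concern worst-case costs.

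Related statements are known in optimization. Tree-width governs the exactness of Sherali--Adams relaxations of valued constraint problems~\cite{CRZ}, and grid minors with crossover gadgets give lower bounds on the size of LPs for correlation polytopes~\cite{AFHMS}. We borrow the plan of wiring a hard instance into a grid. The lower bounds themselves do not transfer, because a single node of our graph may involve all $n$ symbols, and our LP may be larger than the list of all codewords. For the latter reason, the NP-hardness of decoding non-binary cycle codes (see~\cite{Apte}) does not settle the question either. We use a crossover which is \emph{linear}, and which exists as soon as the alphabet has three elements. Linearity lets us construct one pseudocodeword which is valid for all graphs of a given local complexity.

As an illustration, we find the local complexity of exact decoding for cut codes of planar graphs, up to a factor depending only on $q$. For the square grid with $n$ edges it is $1$ over $\FF_2$, and $\Theta(\sqrt n)$ over every fixed ring with $q\ge3$, including $\ZZ_4$ and $\ZZ_8$.

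\section{General Settings}

Let $\rrr$ be a ring with identity having $q$ elements, and let $\code\subseteq\rrr^n$ be a linear code, that is, a submodule. We write $k=\log_q|\code|$, and $d$ for the minimum Hamming distance.

\begin{definition}
A \emph{realization} of $\code$ consists of a finite index set $\cI\supseteq\{1,\dots,n\}$, finite abelian groups $A_i$ $(i\in\cI)$ with $A_i=\rrr$ for $i\le n$, and finitely many \emph{local codes} $\code_j$ $(j\in\cJ)$. Each $\code_j$ is a subgroup of $\prod_{i\in\cI_j}A_i$ for some $\cI_j\subseteq\cI$. The group
\[
\cB=\Big\{x\in\prod_{i\in\cI}A_i \;:\; (x_i)_{i\in\cI_j}\in\code_j \mbox{ for all } j\in\cJ\Big\}
\]
is required to project onto $\code$ in the first $n$ coordinates. The realization has \emph{local complexity} at most $s$, where $s\ge1$, if $|A_i|\le q^s$ for all $i$, and every $\code_j$ has order at most $q^s$ or index at most $q^s$.
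\end{definition}

This is a group version of the $q^s$-ary graphical models of~\cite{HC}. The number of nodes and their degrees are unrestricted. Every parity-check matrix, however redundant, gives local complexity $1$. Merging its rows in groups of $s$ gives local complexity at most $s$.

The LP of a realization has a probability distribution $f_i$ on each $A_i$ and a probability distribution $w_j$ on each $\code_j$. The constraints say that the $i$-th marginal of $w_j$ is $f_i$, for all $i\in\cI_j$. Let $\cQ$ be the polytope of all feasible $(f_1,\dots,f_n)$. For a parity-check matrix, this is the relaxation of~\cite{FSBG}. It always contains the convex hull $\cK(\code)$ of the points which represent codewords.

Given symbol costs $\lambda_i:\rrr\to[0,\infty)$, put
\[
\Lambda(c)=\sum_{i=1}^n\lambda_i(c_i)\;,\qquad
\Lambda(f)=\sum_{i=1}^n\sum_{\alpha\in\rrr}\lambda_i(\alpha)f_i(\alpha)\;.
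\]
In decoding, $\lambda_i(\alpha)$ is $-\log p(y_i|\alpha)$, up to a constant depending on $i$.

\begin{definition}
The \emph{gap} of a realization is the least $\gamma\ge1$ such that
\[
\min_{c\in\code}\Lambda(c)\le\gamma\,\min_{f\in\cQ}\Lambda(f)
\]
for all nonnegative symbol costs, or $\infty$ if there is none. The realization is \emph{exact} if its gap is $1$; equivalently, if $\cQ=\cK(\code)$.
\end{definition}

A realization is \emph{cycle-free} if the bipartite graph joining each $j$ to the elements of $\cI_j$ is a forest. Such a realization is exact. Indeed, sampling outwards from a root of each tree, using the conditional distributions of the $w_j$, gives a random element of $\cB$ with marginals $f_i$.

Let $G$ be a graph with arbitrarily oriented edges, and let $S$ be an abelian group. A \emph{tension} is obtained by assigning a potential in $S$ to every vertex, and giving each edge the potential of its head minus that of its tail. The tensions form a group $\cT(G,S)$, and $\cT(G,\rrr)$ is the \emph{cut code} of $G$. The \emph{$t$-grid} is the square grid graph with $t\times t$ vertices.

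For comparison with the binary case we use the following fact~\cite{EJ},~\cite{BG}.

\begin{proposition}\label{prop:binary}
For the binary cycle code of any graph, the realization having one parity check for each cut is exact.
\end{proposition}

\section{Pseudocodewords from Signed Measures}

In this section, we describe points which lie in $\cQ$ for every realization of a given local complexity.

\begin{definition}
A real function $\nu$ on a finite abelian group is \emph{$M$-positive} if its values sum to $1$, and its sum $\nu(x+U)$ over every coset of every subgroup $U$ of index at most $M$ is nonnegative.
\end{definition}

We regard $\nu$ as a signed measure. Its image under a homomorphism is again $M$-positive, since the preimage of a coset is empty or is a coset of no larger index. If the target group has order at most $M$, the image is a probability distribution.

\begin{proposition}\label{prop:signed}
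Let $\nu$ be $q^{2s}$-positive on $\code$. Then the symbol marginals of $\nu$ form a point $f\in\cQ$, for every realization of local complexity at most $s$. Its cost is $\Lambda(f)=\sum_c\nu(c)\Lambda(c)$.
\end{proposition}

\pf Let $\pi:\cB\to\code$ be the projection, and put $\tilde\nu(x)=\nu(\pi x)/|\ker\pi|$. For a subgroup $U$ of $\cB$,
\[
\tilde\nu(x+U)=\frac{|U\cap\ker\pi|}{|\ker\pi|}\;\nu(\pi x+\pi U)\;,
\]
and the index of $\pi U$ is at most that of $U$. Thus $\tilde\nu$ is $q^{2s}$-positive. Let $f_i$ be its image under $x\mapsto x_i$. This is a probability distribution, and for $i\le n$ it is the $i$-th marginal of $\nu$. It remains to find $w_j$.
\begin{enumerate}
\item If $|\code_j|\le q^s$, let $w_j$ be the image of $\tilde\nu$ in $\code_j$.
\item Otherwise, the quotient $\Gamma=(\prod_{i\in\cI_j}A_i)/\code_j$ has order at most $q^s$. Renumber $\cI_j$ as $1,\dots,l$. There are homomorphisms $\psi_i:A_i\to\Gamma$ such that $\code_j$ is defined by $\sum_i\psi_i(x_i)=0$. Put $\sigma_i(x)=\sum_{i'\le i}\psi_{i'}(x_{i'})$. The image $P_i$ of $\tilde\nu$ under $x\mapsto(\sigma_{i-1}(x),x_i)$ is a probability distribution, since $|\Gamma\times A_i|\le q^{2s}$.

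Draw $X_1,\dots,X_l$ in turn, taking $X_i$ from $P_i$ conditioned on its first coordinate being $\sigma_{i-1}(X)$. By induction on $i$, the pair $(\sigma_{i-1}(X),X_i)$ has law $P_i$, and so the law of $\sigma_i(X)$ is the image of $\tilde\nu$ under $\sigma_i$. Hence $X_i$ has law $f_i$. Since $\sigma_l$ vanishes on $\cB$, we have $X\in\code_j$ with probability one. Let $w_j$ be the law of $X$. \qed
\end{enumerate}

\section{Grids in Non-binary Codes}

From now on, $S$ denotes a group of the form
\begin{equation}\label{eq:S}
S\cong\ZZ_r^{\kappa}\;,\qquad r \mbox{ a power of a prime } p\;,\qquad 3\le|S|\le q\;.
\end{equation}

\begin{definition}
The code $\code$ \emph{contains the graph $G$ over $S$} if there exist additive subgroups $B_1,\dots,B_n$ of $\rrr$ with $rB_i=0$, and for each edge $e$ an index $i(e)$ and a homomorphism $\theta_e:B_{i(e)}\to S$, such that
\[
c\longmapsto\big(\theta_e(c_{i(e)})\big)_e
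\]
maps $\code\cap\prod_iB_i$ onto $\cT(G,S)$.
\end{definition}

A code which contains $G$ contains every minor of $G$, in any orientation. To delete $e$, forget it; to contract $e$, replace $B_{i(e)}$ by $\ker\theta_e$; to reverse $e$, negate $\theta_e$.

\begin{proposition}\label{prop:transfer}
Suppose that $\code$ contains $G$ over $S$, and has a realization of local complexity at most $s$ and gap $\gamma<\infty$. Let $\Phi:\ZZ_r^m\to\cT(G,S)$ be a homomorphism, let $\nu$ be $q^{2s}$-positive on $\ZZ_r^m$, and let $\Lambda(x)=\sum_e\lambda_e(x_e)$ with $\lambda_e:S\to[0,\infty)$. Then
\[
\min_{x\in\cT(G,S)}\Lambda(x)\le\gamma\sum_z\nu(z)\,\Lambda(\Phi(z))\;.
\]
\end{proposition}

\pf Denote the left-hand side by $\Lambda_0$. Give the value $\alpha$ in position $i$ the cost $\sum_{e:\,i(e)=i}\lambda_e(\theta_e(\alpha))$ if $\alpha\in B_i$, and the cost $\Lambda_0$ otherwise. Every codeword then costs at least $\Lambda_0$.

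Since $r$ annihilates $\code\cap\prod_iB_i$, we may lift $\Phi$ to a homomorphism into this group by lifting the images of the unit vectors. The image of $\nu$ under the lift is $q^{2s}$-positive on $\code$. By Proposition~\ref{prop:signed}, it gives a point of $\cQ$ with cost $\sum_z\nu(z)\Lambda(\Phi(z))$. \qed

The next proposition is the step which has no binary analogue. For a homomorphism $\ell:\ZZ_r^m\to S$, we call the images of the unit vectors its \emph{coefficients}. Vectors in $\{0,1\}^m\subseteq\ZZ_r^m$ are called \emph{Boolean}.

\begin{proposition}\label{prop:wiring}
Let $\ell_1,\dots,\ell_N:\ZZ_r^m\to S$ be nonzero homomorphisms with $l$ nonzero coefficients in total, and let $t\ge4\max\{l,m\}+4$. There exist a minor $W$ of the $t$-grid, lists $L_e\subseteq S$ on its edges, and a homomorphism $\Phi:\ZZ_r^m\to\cT(W,S)$ with the following properties.
\begin{enumerate}
\item[1)] The tensions $x$ with $x_e\in L_e$ for all $e$ are exactly the $\Phi(z)$ with $z$ Boolean.
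\item[2)] There are $N$ \emph{output edges}, each with list $S$, on which $\Phi(z)$ takes the values $\ell_1(z),\dots,\ell_N(z)$. On every other edge, $\Phi(z)$ depends on at most two coordinates of $z$.
\item[3)] If $z_{j'}$ has a nonzero coefficient in some $\ell_i$, then for every $j$ there is an edge whose value determines, for Boolean $z$, whether $z_j=z_{j'}$.
\end{enumerate}
\end{proposition}

\pf Start with a rectangular grid on the vertices $P_{i,j}$, $0\le i\le l$, $0\le j\le m$. It has $l$ columns and $m$ rows of cells. Assign the nonzero coefficients to the columns, so that each homomorphism occupies a block of consecutive columns. Let column $i$ hold the coefficient $a_i$, belonging to the variable $z_{j(i)}$. Fix a nonzero $b\in S$. As $|S|\ge3$, we may also choose $b_i\in S\setminus\{0,a_i\}$.

Consider the cell $(i,j)$, with corners $\mathrm{SW}=P_{i-1,j-1}$, $\mathrm{SE}=P_{i,j-1}$, $\mathrm{NW}=P_{i-1,j}$ and $\mathrm{NE}=P_{i,j}$. Place two new vertices $u,v$ inside it. The edges of the cell and their lists are as follows.
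\[
\begin{array}{l|l}
\mbox{edges} & \mbox{list}\\ \hline
\mathrm{SW}\to\mathrm{SE},\quad \mathrm{NW}\to\mathrm{NE} & \{0,a_i\}\\
\mathrm{SW}\to u,\quad \mathrm{NW}\to v & \{0,b_i\}\\
u\to\mathrm{SE},\quad v\to\mathrm{NE} & \{0,a_i-b_i\}\\
\mathrm{SW}\to\mathrm{NW},\quad u\to v,\quad \mathrm{SE}\to\mathrm{NE} & \{0,b\}\\
u\to\mathrm{NW} & \{0,b-b_i\}\mbox{ if } j=j(i),\mbox{ otherwise } S
\end{array}
\]
For each block, consisting of the columns $i+1,\dots,i'$, add the output edge $P_{i,0}\to P_{i',0}$. This completes $W$.

Take a tension which obeys the lists. Neither $b_i$ nor $a_i-b_i$ lies in $\{0,a_i\}$. The edges $\mathrm{SW}\to u$, $u\to\mathrm{SE}$ and $\mathrm{SW}\to\mathrm{SE}$ therefore carry $yb_i$, $y(a_i-b_i)$ and $ya_i$, for a single $y\in\{0,1\}$. The same holds in the upper triangle, with some $y'\in\{0,1\}$. If $\mathrm{SW}\to\mathrm{NW}$ carries $x$, then the three edges with list $\{0,b\}$ carry
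\[
x\;,\qquad x+(y'-y)b_i\;,\qquad x+(y'-y)a_i\;.
\]
If $y\ne y'$, these are three distinct elements of a two-element list. Hence $y=y'$, and the three values are equal. So there is one bit $y_i$ for the whole of column $i$, and one bit $z_j$ for the whole of row $j$, whose vertical edges carry $z_jb$.

The edge $u\to\mathrm{NW}$ carries $z_jb-y_ib_i$. This lies in $\{0,b-b_i\}$ if and only if $y_i=z_j$, because $b$ and $b_i$ are nonzero. It follows that $y_i=z_{j(i)}$ for all $i$, so that $z$ determines the tension. We also obtain~3).

Now for arbitrary $z\in\ZZ_r^m$, put $y_i=z_{j(i)}$. Give $P_{i,j}$ the potential $\sum_{i'\le i}y_{i'}a_{i'}+\sum_{j'\le j}z_{j'}b$. In cell $(i,j)$, give $u$ and $v$ the potentials of SW and NW, respectively, increased by $y_ib_i$. Let $\Phi(z)$ be the resulting tension. Then $\Phi$ is a homomorphism satisfying~2). For Boolean $z$ it obeys the lists and has the values found above, which proves~1).

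Finally, we exhibit $W$ as a minor of the grid on $\{-1,\dots,4l+2\}\times\{-1,\dots,3m\}$. Contract the four points $(4i-1,3j),\dots,(4i+2,3j)$ to $P_{i,j}$. In cell $(i+1,j+1)$, with coordinates relative to $(4i,3j)$, contract $(1,1),(2,1),(3,1),(1,2)$ to $u$, and $(2,2),(3,2)$ to $v$. Route the edge $P_{i,j}\to P_{i,j+1}$ along the vertical line $4i$. Route an output edge from $(4i+1,0)$ to $(4i',0)$ along the horizontal line $-1$. All remaining edges of $W$ join adjacent contracted sets. \qed

\section{Lower Bound for Exact Decoding}

We use Olson's theorem~\cite{Olson}: if $n_1,\dots,n_a$ are powers of one prime, then every sequence of at least $1+\sum_i(n_i-1)$ elements of $\ZZ_{n_1}\times\dots\times\ZZ_{n_a}$ has a nonempty subsequence with sum zero. Adjoining a cyclic factor to control the length of the subsequence, as we do below, is a standard device of zero-sum theory.

\begin{theorem}\label{thm:exact}
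Suppose that $\code$ contains the $t$-grid over a group $S$ as in~(\ref{eq:S}). If $\code$ has an exact realization of local complexity at most $s$, then
\[
s>\frac{t}{16\,q^2\log_2q}\;.
\]
\end{theorem}

\pf Suppose that $t\ge16q^2s\log_2q$. Put $M=q^{2s}$, let $h$ be the least power of $p$ exceeding $(r-1)\log_2M$, and let $m=2h-1$. Then $h\le2q^2s\log_2q$, so that $4m+4=8h\le t$. Let $Z\subseteq\ZZ_r^m$ be the set of Boolean vectors of weight $h$.
\begin{enumerate}
\item \emph{The set $Z$ meets every subgroup $U$ of index at most $M$.} The group $\Gamma=\ZZ_r^m/U$ is a product of at most $\log_2M$ cyclic groups, whose orders $n_i$ divide $r$. Hence $\sum_i(n_i-1)\le h-1$. Let $g_1,\dots,g_m\in\Gamma$ be the images of the unit vectors. By Olson's theorem, the sequence $(g_j,1)$ in $\Gamma\times\ZZ_h$ has a nonempty subsequence with sum zero. Its length is a multiple of $h$ and is less than $2h$. Its indicator vector therefore lies in $Z\cap U$.

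\item \emph{The signed measure.} Put $\varepsilon=1/|Z|$. Let $\nu$ have mass $(1+\varepsilon)/|Z|$ at each point of $Z$, mass $-\varepsilon$ at $0$, and no other mass. A coset containing $0$ is a subgroup, so $\nu$ is $M$-positive by the first step.

\item \emph{The cost.} Apply Proposition~\ref{prop:wiring} with $N=m$ and $\ell_j(z)=z_jb$, where $b\ne0$, so that $l=m$. Charge $h(h-1)$ for each edge whose value is outside its list. By properties~2) and~3), we may add nonnegative edge costs which, for Boolean $z$ of weight $|z|$, amount to
\[
|\{j: z_j=0\}|+|\{j<j' : z_j=z_{j'}\}|\;=\;h(h-1)+(|z|-h)^2\;.
\]
By property~1), every tension costs at least $h(h-1)$. On the other hand,
\[
\sum_z\nu(z)\Lambda(\Phi(z))=h(h-1)-\varepsilon h^2\;.
\]
This contradicts Proposition~\ref{prop:transfer} with $\gamma=1$. \qed
\end{enumerate}

\section{Lower Bound for Approximate Decoding}

The pseudocodeword just constructed is only slightly cheaper than the ML codeword. In this section we show that, at smaller local complexity, the ratio of the two costs is very large. The signed measure is defined by truncating a Fourier expansion, a technique familiar from lower bounds for LP hierarchies (see, for example,~\cite{CLRS}).

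\begin{theorem}\label{thm:gap}
For each $q\ge3$ there is a constant $c>0$ with the following property. If $\code$ contains the $t$-grid over a group $S$ as in~(\ref{eq:S}), and $1\le s\le c\,t^{1/4}$, then every realization of $\code$ of local complexity at most $s$ has gap at least $2^{\,c\sqrt t/s}$.
\end{theorem}

\pf All constants below depend only on $q$. By taking $c$ small we may assume that $t$ is large. Let $m$ be the largest integer with $4qm^2+4\le t$. Put $N=qm$, $V=\ZZ_r^m$ and $M=q^{2s}$.
\begin{enumerate}
\item \emph{Independent forms.} Let $D=\lfloor c_1m\rfloor$, where $c_1>0$ is small. Extend the unit vectors of $\ZZ_r^m$ to a sequence of $m+\kappa N$ vectors, any $\kappa D$ of which are linearly independent modulo $p$. This can be done greedily, since for small $c_1$
\[
\sum_{i<\kappa D}\binom{m+\kappa N}{i}p^i<p^m\;.
\]
Taking the new vectors in groups of $\kappa$ as linear forms, we obtain homomorphisms $\ell_1,\dots,\ell_N:V\to S$. Write $x_1,\dots,x_{m+N}$ for the maps $z_1,\dots,z_m,\ell_1,\dots,\ell_N$. Any $D$ of these are jointly surjective onto the product of their target groups. As $t$ is large, $D\ge4$.

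\item \emph{Unsatisfiable lists.} For $i=1,\dots,N$ in turn, let $\alpha_i$ be a most frequent value of $\ell_i$ on the Boolean vectors not yet discarded, and discard those with $\ell_i(z)=\alpha_i$. At most $2^m(1-1/q)^{qm}<1$ vectors remain. Thus every Boolean $z$ has $\ell_i(z)=\alpha_i$ for some $i$.

Apply Proposition~\ref{prop:wiring}, noting that $l\le qm^2$. Replace the list of the $i$-th output edge by $S\setminus\{\alpha_i\}$, and let $\Lambda$ count the edges whose values are outside their lists. Then every tension has
\begin{equation}\label{eq:range}
1\le\Lambda\le2t^2\;.
\end{equation}

\item \emph{A signed measure of cost zero.} Let $\mu_j$ be uniform on $\{0,1\}\subseteq\ZZ_r$ for $j\le m$, and let $\mu_{m+i}$ be uniform on $S\setminus\{\alpha_i\}$. The mean of a nontrivial character has modulus at most $\cos(\pi/r)$ in the first case, and $1/(|S|-1)$ in the second. Both are at most $\beta=\cos(\pi/q)<1$.

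A \emph{representation} of a character $\chi$ of $V$ is an identity $\chi=\prod_i\chi_i\circ x_i$, where $\chi_i$ is a character of the target of $x_i$. Its \emph{support} is $\{i:\chi_i\ne1\}$. By the first step, $\chi$ has at most one representation whose support has size at most $D/2$. If there is one, put $\rho(\chi)=\prod_i\mathbb{E}_{\mu_i}\chi_i$. Otherwise put $\rho(\chi)=0$. Define
\[
\nu_0(z)=\frac1{|V|}\sum_\chi\rho(\chi)\overline{\chi(z)}\;.
\]
This is real, because $\rho(\overline\chi)=\overline{\rho(\chi)}$, and it has total mass $1$. For $|I|\le D/2$, the image of $\nu_0$ under $(x_i)_{i\in I}$ is the product distribution $\prod_{i\in I}\mu_i$, since the two have the same Fourier coefficients. Properties~1) and~2) of Proposition~\ref{prop:wiring} now show that the image of $\nu_0$ on each edge is supported on its list. Hence
\begin{equation}\label{eq:zero}
\sum_z\nu_0(z)\Lambda(\Phi(z))=0\;.
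\end{equation}

\item \emph{The measure is nearly $M$-positive.} Put $g=D/(2\log_2M)$. Let $U\subseteq V$ be a subgroup of index at most $M$, and let $X$ be the group of characters which are trivial on $U$. Then $|X|\le M$, and
\[
\nu_0(z+U)=\frac1{|X|}\sum_{\chi\in X}\rho(\chi)\overline{\chi(z)}\;.
\]
Let $X_0$ be generated by those members of $X$ which have a representation with support of size at most $g$. At most $\log_2M$ of them suffice to generate $X_0$, and the union $I$ of their supports has size at most $D/2$. Let $U_0$ be the common kernel of $X_0$. Membership of $z+U_0$ is determined by $(x_i)_{i\in I}$, so the third step gives
\[
\sum_{\chi\in X_0}\rho(\chi)\overline{\chi(z)}=|X_0|\,\nu_0(z+U_0)\ge0\;.
\]
Every $\chi\in X\setminus X_0$ has $|\rho(\chi)|\le\beta^g$. Therefore $\nu_0(z+U)\ge-\beta^g$.

\item \emph{Conclusion.} Put $\eta=M\beta^g$ and $\nu(z)=(\nu_0(z)+\eta/|V|)/(1+\eta)$. By the fourth step, $\nu$ is $M$-positive. By~(\ref{eq:range}) and~(\ref{eq:zero}), its cost is at most $2t^2\eta$. If the gap $\gamma$ is finite, Proposition~\ref{prop:transfer} gives $\gamma\ge1/(2t^2\eta)$. Since $D=\Theta(\sqrt t)$, there is a constant $c_2>0$ such that
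\[
\log_2\gamma\;\ge\;c_2\frac{\sqrt t}{s}-2s\log_2q-\log_2(2t^2)\;.
\]
The hypothesis on $s$ implies $s\le c^2\sqrt t/s$ and $t^{1/4}\le c\sqrt t/s$. For small $c$, the right-hand side is therefore at least $c\sqrt t/s$. \qed
\end{enumerate}

\section{Arbitrary Linear Codes}

Let $\code$ be a code over a field. For a set $X$ of coordinates with complement $\bar X$, put
\[
\sigma(X)=\dim\code|_X+\dim\code|_{\bar X}-\dim\code\;.
\]
Consider a tree whose leaves are the coordinates and whose other vertices have degree three. Each edge \emph{displays} the two sets of leaves which it separates. The \emph{branch-width} of $\code$ is the least $w$ for which some such tree has $\sigma(X)\le w$ for all displayed $X$. Up to a conventional additive $1$, this is the branch-width of the column matroid of a generator matrix. It does not increase under shortening or puncturing, which correspond to contraction and deletion.

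We need three known results.
\begin{itemize}
\item[(F1)] A code of branch-width at most $w$, where $w\ge1$, has a realization on the corresponding tree in which all state spaces have dimension at most $w$~\cite{Forney},~\cite{Kashyap-tree}. This is cycle-free and has local complexity at most $3w$.
\item[(F2)] For every finite field $F$ and every $t$ there is a $w$ such that every $F$-representable matroid of branch-width greater than $w$ has the cycle matroid of the $t$-grid as a minor~\cite{GGW}.
\item[(F3)] A representation of a graphic matroid over a field is unique up to row operations and column scaling (Brylawski and Lucas; see~\cite[Chapter~6]{Oxley}).
\end{itemize}
By (F2) and (F3), a code over $F$ of sufficiently large branch-width can be shortened, punctured and scaled to give the cut code of the $t$-grid. If $|F|\ge3$, it therefore contains the $t$-grid over the additive group of $F$.

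The following estimate is a tree version of the trellis bound in~\cite{LV}.

\begin{proposition}\label{prop:kd}
A code over a field with length $n$, dimension $k$, minimum distance at least $d$ and branch-width at most $w$, where $w\ge1$, satisfies $kd\le2wn$.
\end{proposition}

\pf We use induction on $n$, and may assume $k\ge1$ and $n\ge d\ge2$. The complement of a leaf is a displayed set of size at least $d/2$. Let $X$ be a smallest displayed set with this property. It is a single leaf or the union of two smaller displayed sets, so $|X|<d$. No nonzero codeword is supported in $X$, whence $\dim\code|_{\bar X}=k$ and $\dim\code|_X=\sigma(X)\le w$. Shortening on $X$ leaves dimension at least $k-w$ and length at most $n-d/2$. By induction, $(k-w)d\le2w(n-d/2)$, as required. \qed

We can now prove the main result.

\begin{theorem}\label{thm:field}
Fix a field $\FF_q$ with $q\ge3$. For a family of linear codes over $\FF_q$, the following are equivalent.
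\begin{enumerate}
\item[1)] The codes have bounded branch-width.
\item[2)] They have cycle-free realizations of bounded local complexity.
\item[3)] They have exact realizations of bounded local complexity.
\item[4)] They have realizations of bounded local complexity and bounded gap.
\end{enumerate}
More precisely, for all finite $s,\gamma\ge1$ there is a $w=w(q,s,\gamma)$ such that every code with a realization of local complexity at most $s$ and gap at most $\gamma$ has branch-width at most $w$, and satisfies $kd\le2wn$.
\end{theorem}

\pf Statement~1) implies~2) by (F1). Cycle-free realizations are exact, so 2) implies~3), and 3) trivially implies~4). Given $s$ and $\gamma$, take $c$ from Theorem~\ref{thm:gap} and choose $t$ such that
\begin{equation}\label{eq:t}
s\le c\,t^{1/4}\qquad\mbox{and}\qquad 2^{\,c\sqrt t/s}>\gamma\;.
\end{equation}
A code with a realization of local complexity at most $s$ and gap at most $\gamma$ then cannot contain the $t$-grid. By (F2) and (F3), its branch-width is bounded in terms of $q$ and $t$. Thus 4) implies~1), and Proposition~\ref{prop:kd} gives the bound on $kd$. \qed

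For rings, the bound on $kd$ depends only on whether $\FF_2$ occurs as a residue field.

\begin{theorem}\label{thm:ring}
Let $\rrr$ be a finite commutative ring with $q$ elements.
\begin{enumerate}
\item[1)] Suppose that no residue field of $\rrr$ is $\FF_2$. For all finite $s,\gamma\ge1$ there is a $K=K(q,s,\gamma)$ such that every linear code over $\rrr$ with a realization of local complexity at most $s$ and gap at most $\gamma$ satisfies $kd\le Kn$.
\item[2)] Otherwise, there are linear codes over $\rrr$ with exact realizations of local complexity $1$ and with $kd/n$ arbitrarily large.
\end{enumerate}
In particular, the bound holds over $\ZZ_q$ if and only if $q$ is odd.
\end{theorem}

\pf
\begin{enumerate}
\item Let $J$ be the Jacobson radical, so that $J^q=0$. Put $\code^{(i)}=\{c\in\code:J^ic=0\}$. The map $c\mapsto(ac)_{a\in J^{i-1}}$ sends $\code^{(i)}$ into a product of at most $q$ copies of $\code^{(1)}$, and its kernel is $\code^{(i-1)}$. Hence $|\code|\le|\code^{(1)}|^{q^2}$.

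The ring $\rrr/J$ is a product of at most $q$ fields, so $\code^{(1)}$ is the direct sum of the codes $\code\cap\mathrm{ann}(\mathfrak m)^n$ over the maximal ideals $\mathfrak m$. One of these has dimension at least $k/q^3$ over $F=\rrr/\mathfrak m$. Expand its symbols in an $F$-basis of $\mathrm{ann}(\mathfrak m)$. We obtain a code $\code'$ over $F$ with length at most $qn$, dimension at least $k/q^3$ and minimum distance at least $d$.

Choose $t$ as in~(\ref{eq:t}). Suppose that $\code'$ can be shortened, punctured and scaled to give the cut code of the $t$-grid. Let $B_i$ be the subspace of $\mathrm{ann}(\mathfrak m)$ on which the shortened coordinates of symbol $i$ vanish. These subgroups show that $\code$ contains the $t$-grid over the additive group of $F$, contrary to Theorem~\ref{thm:gap}. Thus the branch-width of $\code'$ is at most some $w\ge1$ depending only on $q$ and $t$. Proposition~\ref{prop:kd} gives $kd\le2wq^4n$.

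\item A minimal ideal of a local factor of $\rrr$ with residue field $\FF_2$ has the form $\{0,a\}$. Take the binary cycle code of a cubic graph with $n$ edges, and replace each $1$ by $a$. The result is linear over $\rrr$, has $k\ge n/(3\log_2q)$, and has minimum distance equal to the girth, which may be arbitrarily large. Use the local codes $c_i\in\{0,a\}$, together with the check $\sum_{i\in X}c_i=0$ for every cut $X$. The local complexity is $1$, and the LP is that of Proposition~\ref{prop:binary}. \qed
\end{enumerate}

Part~2) and Proposition~\ref{prop:kd} show that Theorem~\ref{thm:field} is false for $q=2$.

\section{Codes from Planar Graphs}

For cut codes of planar graphs, the matroid grid theorem is not needed. We obtain matching bounds, over every ring.

\begin{theorem}\label{thm:planar}
Let $G$ be a planar graph of tree-width $\tau\ge1$, and let $s^*$ be the least local complexity of an exact realization of $\cT(G,\rrr)$. If $q=2$, then $s^*=1$. If $q\ge3$, then
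\[
c_q\,\tau\le s^*\le\tau+1\;,
\]
where $c_q>0$ depends only on $q$.
\end{theorem}

\pf For $q=2$, the code is the cycle code of a planar dual of $G$, and Proposition~\ref{prop:binary} applies.

For the upper bound, take a tree decomposition with bags of size at most $\tau+1$. For each pair of adjacent bags, introduce a hidden variable holding the potentials on their intersection. Attach each edge symbol to one bag containing both ends of the edge. The local code of a bag consists of the values induced by all assignments of potentials to that bag, so it has at most $q^{\tau+1}$ words. This realization is cycle-free, and hence exact.

If $q\ge3$, the additive group of $\rrr$ has a subgroup $S$ isomorphic to $\ZZ_4$, to $\ZZ_2^2$, or to $\ZZ_p$ with $p$ odd. Tensions are characterized by having signed sum zero around every cycle, so the codewords with all entries in $S$ form $\cT(G,S)$. Thus the code contains $G$ over $S$. A planar graph with no $t$-grid minor has tree-width at most $6t-5$~\cite{RST}. The lower bound now follows from Theorem~\ref{thm:exact}, together with $s^*\ge1$. \qed

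As an example, let $G$ be the $t$-grid, so that $n=2t(t-1)$. The cut code has rate close to $1/2$ and is defined by one check of weight four for each square. Over $\FF_2$, redundant checks turn LP decoding into ML decoding. Over any fixed ring with $q\ge3$, the same parity-check matrix requires local complexity $\Theta(\sqrt n)$. Moreover, by Theorem~\ref{thm:gap}, all realizations of bounded local complexity have gap $2^{\Omega(n^{1/4})}$.

Two limitations should be noted. The function $w(q,s,\gamma)$ comes from (F2), and we do not know whether it can be taken polynomial in $s$ for general codes. Also, the gap is a worst case over costs, so our bounds do not estimate the codeword error rate on any particular channel.

\end{document}
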